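\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bfseries Additive lower bounds on the number of pieces of polyhedral Lyapunov functions for linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least number $m(A)$ of linear pieces in a convex polyhedral Lyapunov function for a stable linear system $\dot x=Ax$. Using one polygon per mode gives $m(A)=O(W)$, where $W$ is the sum of the reciprocal damping ratios of the eigenvalues. We prove a lower bound, valid for every Hurwitz matrix with a universal constant, that identifies which modes can share pieces. It gives $m(A)=\Theta(W)$, uniformly in the dimension, whenever the decay rates follow a power law $\lvert\lambda\rvert^\gamma$ with fixed $\gamma\neq2$. This includes equal decay rates and equal damping ratios. Our bound is optimal up to a constant factor among those that use only the dyadic position of the eigenvalues. In fixed dimension and for vanishing damping, we also find the exact leading constant, under a condition on the resonant modes. In particular, certifying the growth rate of any fixed linear system to within $\epsilon$ takes $(\pi\sum_j\omega_j+o(1))/\epsilon$ pieces, where the $\omega_j$ are the frequencies of its dominant modes.
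\end{abstract}

\section{Introduction}

A polyhedral Lyapunov function certifies stability by finitely many linear inequalities. Its cost is governed by one integer, the number of pieces, and fixed-complexity synthesis methods ask the user to supply this integer \cite{KF,BS}. Berger and Sankaranarayanan \cite{BS} show that testing a given value is NP-hard for hybrid linear systems. They also observe, on a planar example, that rotation drives the number of pieces up.

In this paper, we ask how large this number really is for a continuous-time linear system. An oscillating mode with damping ratio $\zeta$ needs a polygon with about $\pi/\zeta$ sides. With several modes, the largest of these costs is necessary and their sum is sufficient. The two bounds can differ by a factor proportional to the dimension. The question is therefore whether different modes can share pieces.

Sometimes they can. The harmonics of a directed cycle are all served by the same pieces. These eigenvalues lie on a circle through the origin centered on the real axis, and exactly one such circle passes through any stable eigenvalue. We group the eigenvalues into dyadic cells, according to the diameter of their circle and their modulus. Our main result (Theorem~\ref{thm-main}) says that, up to a universal constant, costs add within a cell and add across different diameters. Sharing is thus confined to modes of different moduli on circles of comparable size. Conversely, that much sharing can always be achieved by moving the eigenvalues within their cells (Theorem~\ref{thm-opt}).

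This determines the number of pieces up to a constant factor, in every dimension, for each power-law damping model except the quadratic one. For the quadratic one, the same formula is false. Next, we consider a fixed number of modes whose damping tends to zero. Provided that a higher frequency never decays faster than a lower frequency commensurate with it, we show that one polygon per mode is optimal to first order (Theorem~\ref{thm-light}).

The proofs view the pieces as the states of a Markov chain. A lightly damped mode forces the chain to return rarely during a specific range of times. We charge the cost of the mode to that range, and show that each state can be charged only a bounded total amount.

\par\noindent{\itshape Comparison with the literature.}
The matrix criterion for polyhedral Lyapunov functions and the polygon construction are classical \cite{MP,KAS,Pol,BM}. The lower bound for one mode is the sector theorem of Dmitriev and Dynkin \cite{DD}. See \cite{OC} for its role in phase-type distributions and \cite{KOI} for recent refinements, which also concern one eigenvalue at a time. For switched systems, Ahmadi and Jungers \cite{AJ} show that the number of pieces is unbounded in fixed dimension.

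The closest recent work appears to be the preprint of Baumann and Linnhoff-Popien \cite{BL} on the size of a Markov clock. We could consult only its bibliography, which points to matrix phases \cite{HS}, the Obrechkoff inequality \cite{EF} and separation of time scales. The first two tools give joint bounds on the damping ratios, from which Corollary~\ref{cor-main}(c) also follows. We claim no novelty for that statement, nor for additivity between widely separated time scales. A bound that uses only the damping ratios must lose a factor $\log d$ in dimension $d$ (Example~\ref{ex-run2}), so it cannot give Theorem~\ref{thm-main} or Corollary~\ref{cor-main}(a).

Two ingredients have precedents. The function $\Phi$ of Section~\ref{sec-lower} is the mean number of roots of a random spanning forest \cite{AG}. Bounding the noise of a chain from below by counting its states goes back to Aldous and Shepp \cite{AS}.

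\par\noindent{\itshape Organization.}
Section~\ref{sec-prelim} defines the problem and states the results. Section~\ref{sec-lower} proves the main lower bound, and Section~\ref{sec-example} treats a vibrating string. The remaining proofs are in the Appendix.

\par\noindent\emph{Notation.}
We write $[n]=\{1,\ldots,n\}$. The Euclidean, spectral and Frobenius norms are $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ and $\lVert\cdot\rVert_F$. Eigenvalues are counted with algebraic multiplicity. We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

\section{Preliminaries and Problem Description}\label{sec-prelim}

\subsection{Polyhedral Lyapunov functions}

Let $A\in\R^{d\times d}$ be Hurwitz. Following \cite{BS}, we call $V(x)=\max_{u\in[m]}c_u^\top x$ an \emph{$m$-piece polyhedral Lyapunov function} for $A$ if, for all $x\neq0$,
\begin{itemize}
\item[(C1)] $V(x)>0$;
\item[(C2)] $c_u^\top Ax<0$ whenever $c_u^\top x=V(x)$.
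\end{itemize}
We denote by $m(A)$ the least such $m$.

For $\re\lambda<0$, define the \emph{damping ratio} and the \emph{diameter}
\[
\zeta(\lambda)=\frac{\lvert\re\lambda\rvert}{\lvert\lambda\rvert},\qquad
r(\lambda)=\frac{\lvert\lambda\rvert^2}{\lvert\re\lambda\rvert}.
\]
The circle with diameter $[-r(\lambda),0]$ passes through $\lambda$. We call $1/\zeta(\lambda)=r(\lambda)/\lvert\lambda\rvert\geq1$ the \emph{weight} of $\lambda$, and let $W(A)$ be the total weight of the $d$ eigenvalues of $A$. The following upper bound is classical.

\begin{proposition}\label{prop-upper}
$m(A)\leq\frac\pi2W(A)+\frac d2\leq2.1\,W(A)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app-upper}.
\end{proof}

\begin{example}[Running example]\label{ex-run}
Let $N\geq3$ be odd and let $\Pi$ be the $N\times N$ cyclic shift. Let $A_N$ be the restriction of
\[
\Pi-I+N^{-2}(\one\one^\top/N-I)
\]
to $\one^\perp$. Its eigenvalues are $\lambda_j=e^{2\pi\ii j/N}-1-N^{-2}$, $j\in[N-1]$. For $j<N/2$, we have $\zeta(\lambda_j)\asymp j/N$ and $r(\lambda_j)\asymp1$. Hence $W(A_N)\asymp N\log N$. Nevertheless, $m(A_N)=N$ by Lemma~\ref{lem-lift} below.
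\end{example}

\subsection{A lower bound for every spectrum}

For integers $a\leq s$, the \emph{cell} $(a,s)$ is the set of $\lambda$ with $\re\lambda<0$ and
\[
2^a\leq\lvert\lambda\rvert<2^{a+1},\qquad 2^s\leq r(\lambda)<2^{s+1}.
\]
The cells partition the open left half-plane. The weight of any point of $(a,s)$ lies between $2^{s-a-1}$ and $2^{s-a+1}$. Let $W_{a,s}(A)$ be the total weight of the eigenvalues of $A$ in this cell, and put
\[
\calI(A)=\sum_s\,\max_a\,W_{a,s}(A).
\]

\begin{theorem}\label{thm-main}
Every Hurwitz matrix $A$, of any dimension, satisfies $m(A)\geq c\,\calI(A)$ with $c=2^{-34}$.
\end{theorem}

\begin{proof}
See Section~\ref{sec-lower}.
\end{proof}

We have not tried to optimize $c$. What matters here is that it depends on neither the dimension nor the spectrum.

\begin{corollary}\label{cor-main}
Let $A\in\R^{d\times d}$ be Hurwitz.

(a) Suppose that there are $b>0$, $\kappa\geq1$ and $\gamma\neq2$ such that every nonreal eigenvalue satisfies
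\[
\kappa^{-1}b\lvert\lambda\rvert^\gamma\leq\lvert\re\lambda\rvert\leq\kappa b\lvert\lambda\rvert^\gamma.
\]
Then $m(A)\asymp W(A)$, with constants depending only on $\kappa$ and $\gamma$.

(b) For every $\epsilon>0$,
\[
m(A)\geq\frac{c}{3\epsilon}\sum_{\lambda:\ \re\lambda\geq-\epsilon}\lvert\lambda\rvert.
\]

(c) $m(A)\geq c\,W(A)/(5+\log_2d)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app-cor}.
\end{proof}

\begin{example}[Running example]\label{ex-run2}
Divide each eigenvalue of $A_N$ by the absolute value of its real part, and let $B_N$ be a real matrix with the resulting spectrum. The damping ratios are unchanged, but all decay rates now equal $1$. By Corollary~\ref{cor-main}(a) with $\gamma=0$, $m(B_N)\asymp N\log N$, whereas $m(A_N)=N$. So the damping ratios alone do not determine $m$ up to a constant factor. The matrices $A_N$ also show that $\gamma=2$ must be excluded in (a).
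\end{example}

Write $A'\sim A$ if $A'$ is a real Hurwitz matrix with the same number of eigenvalues as $A$ in every cell. The index $\calI$ is the best lower bound available at this resolution.

\begin{theorem}\label{thm-opt}
For every Hurwitz matrix $A$,
\[
\tfrac c4\,\calI(A)\leq\min_{A'\sim A}m(A')\leq22\,\calI(A).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app-opt}.
\end{proof}

\subsection{The exact constant for light damping}

\begin{theorem}\label{thm-light}
Fix $\omega_j,\sigma_j>0$, $j\in[k]$, such that
\begin{equation}\label{eq-res}
\omega_i<\omega_j\ \text{ and }\ \omega_j/\omega_i\in\mathbb{Q}\quad\Longrightarrow\quad\sigma_i\geq\sigma_j.
\end{equation}
Let $A_\epsilon$ be Hurwitz matrices of fixed dimension that have, as $\epsilon\to0^+$, the $2k$ eigenvalues
\[
-\epsilon(\sigma_j+o(1))\pm\ii(\omega_j+o(1)),\qquad j\in[k].
\]
Assume that the damping ratios of the other eigenvalues, if any, stay bounded away from $0$. Then
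\[
\lim_{\epsilon\to0^+}\epsilon\,m(A_\epsilon)=\pi\sum_{j=1}^k\frac{\omega_j}{\sigma_j}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app-light}.
\end{proof}

Condition \eqref{eq-res} holds for generic frequencies, for identical frequencies, and for arbitrary frequencies with equal decay rates. Section~\ref{sec-example} shows that it cannot be dropped. No assumption is made on the Jordan structure.

A polyhedral Lyapunov function for $A-\alpha'I$ certifies that the growth rate of $\dot x=Ax$ is less than $\alpha'$. This is how polytope methods estimate growth rates \cite{GLP}. Taking all $\sigma_j=1$ gives the price of accuracy.

\begin{corollary}\label{cor-rate}
Fix any real square matrix $A$, and let $\alpha$ be the largest real part of its eigenvalues. Let $\alpha\pm\ii\omega_j$, with $\omega_j>0$ and $j\in[k]$, be its nonreal eigenvalues of real part $\alpha$. As $\epsilon\to0^+$,
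\[
m\big(A-(\alpha+\epsilon)I\big)=\frac{\pi(\omega_1+\cdots+\omega_k)+o(1)}{\epsilon}.
\]
\end{corollary}

\begin{remark}
The lower bounds transfer to the hybrid linear systems of \cite{BS} in two cases. If the domain of a mode contains an invariant subspace of its flow matrix, then (C1)--(C2) hold for the restriction to that subspace. Under arbitrary switching, they hold for every convex combination of the flow matrices.
\end{remark}

\section{Lower Bound via Markov Chains}\label{sec-lower}

We first turn a Lyapunov function into a Markov chain. We then bound the weight of one cell by an increment of a bounded monotone function, and finally sum these increments.

\subsection{From pieces to states}

A \emph{generator} is a real square matrix $Q=(q_{uv})$ with zero row sums and nonnegative off-diagonal entries. We call it \emph{strict} if those entries are positive. A strict generator has a stationary probability vector $p>0$, and its nonzero eigenvalues have negative real part. We define $\calI(Q)$ using these eigenvalues. The next lemma is a form of the classical criterion \cite{MP,BM}.

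\begin{lemma}\label{lem-lift}
A Hurwitz matrix $A\in\R^{d\times d}$ has an $m$-piece polyhedral Lyapunov function iff $QC=CA$ for some strict $m\times m$ generator $Q$ and some $C\in\R^{m\times d}$ of rank $d$. In that case the spectrum of $Q$ contains that of $A$, and $m\geq d+1$.
\end{lemma}

\begin{proof}
Given $V$, let $C$ have rows $c_u^\top$. It has rank $d$ by (C1). The polar of the cone spanned by $\{c_v-c_u\}_{v\neq u}$ is $\{x:c_u^\top x=V(x)\}$. By (C2), $A^\top c_u$ has negative inner product with every nonzero vector of this polar, so it is interior to the cone. Hence $A^\top c_u=\sum_{v\neq u}q_{uv}(c_v-c_u)$ with all $q_{uv}>0$. This is $QC=CA$.

Conversely, $p^\top CA=p^\top QC=0$ gives $p^\top C=0$. For $x\neq0$, the nonzero vector $Cx$ therefore has entries of both signs, which gives (C1). If its entry $u$ is maximal, then $(CAx)_u=\sum_{v\neq u}q_{uv}((Cx)_v-(Cx)_u)<0$, which is (C2).

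Finally, $A$ represents $Q$ on the range of $C$, and $Q$ also has the eigenvalue $0$.
\end{proof}

\subsection{Modes as observables}

Fix a strict $m\times m$ generator $Q$ and put $D=\operatorname{diag}(p)$. Let $X_t$ be the right-continuous Markov chain with generator $Q$. We write $\P_u,\E_u$ when $X_0=u$, and $\E$ when $X_0$ has law $p$. Stationarity gives, for $h\in\C^m$,
\begin{equation}\label{eq-dir}
-2\re(h^*DQh)=\sum_{u\neq v}p_uq_{uv}\lvert h_v-h_u\rvert^2\geq0.
\end{equation}

Choose any $k$ nonzero eigenvalues $\lambda_1,\ldots,\lambda_k$ of $Q$, and put $S=\sum_j\lvert\re\lambda_j\rvert$. Schur's theorem, for the inner product defined by $D$, gives $F\in\C^{m\times k}$ and an upper triangular $T$ with diagonal $\lambda_1,\ldots,\lambda_k$ such that
\[
F^*DF=I,\qquad QF=FT.
\]
Let $f(u)$ be row $u$ of $F$. Then $\E_uf(X_t)=f(u)e^{tT}$, and
\begin{equation}\label{eq-frob}
\sum_up_u\lvert f(u)B\rvert^2=\lVert B\rVert_F^2\quad\text{for all }B\in\C^{k\times k}.
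\end{equation}
Since $T=F^*DQF$, \eqref{eq-dir} gives $T+T^*\preceq0$. Thus $\lVert e^{tT}\rVert\leq1$ for $t\geq0$.

For a horizon $H>0$, the process
\[
Y_t=f(X_t)e^{(H-t)T},\qquad0\leq t\leq H,
\]
is a martingale under every $\P_u$. By \eqref{eq-frob} and the triangular form of $e^{HT}$,
\begin{equation}\label{eq-noise}
\begin{split}
\E\lvert Y_H-Y_0\rvert^2&=k-\lVert e^{HT}\rVert_F^2\\
&\leq\sum_j(1-e^{2H\re\lambda_j})\leq2HS.
\end{split}
\end{equation}

\subsection{Return times}

For $z>0$, let
\[
G_u(z)=[(zI-Q)^{-1}]_{uu}=\int_0^\infty e^{-zt}\,\P_u(X_t=u)\,dt,
\]
and put $\Phi(z)=\sum_uzG_u(z)$. Each $G_u$ is nonincreasing.

\begin{lemma}\label{lem-green}
For every state $u$:

(a) $zG_u(z)$ is nondecreasing in $z$ and lies in $[0,1]$;

(b) $G_u(z)\geq z\,p_u\lvert f(u)(zI-T)^{-1}\rvert^2$.
\end{lemma}

\begin{proof}
(a) Let $\tau$ be the hitting time of $u$. By the Markov property, entry $(v,u)$ of $(zI-Q)^{-1}$ is $\E_v[e^{-z\tau}]G_u(z)$. Entry $(u,u)$ of the identity $(zI-Q)(zI-Q)^{-1}=I$ then reads
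\[
\frac1{zG_u(z)}=1+\sum_{v\neq u}q_{uv}\,\E_v\Big[\frac{1-e^{-z\tau}}z\Big].
\]
The right side is at least $1$ and is nonincreasing in $z$.

(b) Define $h\in\R^m$ by letting $h^\top D$ be row $u$ of $(zI-Q)^{-1}$. By \eqref{eq-dir} and Bessel's inequality,
\[
\frac{G_u(z)}{p_u}=h_u=h^\top D(zI-Q)h\geq z\,h^\top Dh\geq z\lvert h^\top DF\rvert^2.
\]
Moreover, $h^\top DF=f(u)(zI-T)^{-1}$.
\end{proof}

The next lemma is the core of the proof. Modes of modulus $\rho$ and diameter $r$ are detected by $\Phi$ near $r$, although $r$ may be far larger than $\rho$.

\begin{lemma}\label{lem-cell}
Let $\rho>0$, $r\geq2^{25}\rho$ and $\beta=2^{-15}r$. If $Q$ has $k$ eigenvalues with $\rho\leq\lvert\lambda_j\rvert\leq2\rho$ and $r(\lambda_j)\geq r$, then
\[
\Phi(\beta)-\Phi(\beta/16)\geq2^{-30}\,kr/\rho.
\]
\end{lemma}

\begin{proof}
Construct $f$ and $T$ from these eigenvalues. The hypotheses give $S\leq4k\rho^2/r$. Put
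\[
z=64\rho,\qquad t_1=1/(40\rho).
\]
Then $\beta/16\geq z$ and $1/\beta<t_1$.

\emph{Step 1: a velocity at each state.}
Let $R=\rho(\rho I-T)^{-1}$, which commutes with $T$. As $T+T^*\preceq0$, every row vector $y$ satisfies $\lvert y(\rho I-T)\rvert^2\geq\rho^2\lvert y\rvert^2+\lvert yT\rvert^2$. Hence $\lVert R\rVert\leq1$ and $\lVert RT\rVert\leq\rho$. Define
\[
w(u)=f(u)R^2T,\qquad\nu_u=p_u\lvert w(u)\rvert^2.
\]
Using \eqref{eq-frob} and keeping only the diagonal of $R^2T$,
\begin{equation}\label{eq-mass}
\sum_u\nu_u\geq\sum_j\frac{\rho^4\lvert\lambda_j\rvert^2}{(\rho+\lvert\lambda_j\rvert)^4}\geq\frac4{81}k\rho^2.
\end{equation}
Call $u$ \emph{regular} if $\lvert w(u)T\rvert\leq10\rho\lvert w(u)\rvert$. We have $\sum_up_u\lvert w(u)T\rvert^2=\lVert(RT)^2\rVert_F^2\leq k\rho^4$. So the states that are not regular have total $\nu$-mass at most $k\rho^2/100$.

\emph{Step 2: returns are rare between times $1/\beta$ and $t_1$.}
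Let $u$ be regular and $0<t<t_1$. Take $H=2t$. For $0\leq\xi\leq H$,
\[
\lvert w(u)e^{\xi T}-w(u)\rvert\leq\xi\lvert w(u)T\rvert\leq\tfrac12\lvert w(u)\rvert.
\]
If $X_0=X_{t'}=u$ for some $t'\in[t,2t]$, then
\[
(Y_0-Y_{t'})R^2=\int_{H-t'}^Hw(u)e^{\xi T}\,d\xi,
\]
and hence $\lvert Y_{t'}-Y_0\rvert\geq t\lvert w(u)\rvert/2$. Doob's maximal inequality gives
\[
\lvert w(u)\rvert^2\,\P_u(\text{visit $u$ in }[t,2t])\leq\frac4{t^2}\,\E_u\lvert Y_H-Y_0\rvert^2.
\]
Multiply by $p_u$ and sum over the regular states. By \eqref{eq-noise}, the result is at most $16S/t$.

Let $\tau_u$ be the first time $t\geq1/\beta$ with $X_t=u$. The intervals $[t,2t]$ with $t=2^l/\beta<t_1$, $l\geq0$, cover $[1/\beta,t_1]$. Summing over them,
\[
\sum_{u\text{ regular}}\nu_u\,\P_u(\tau_u\leq t_1)\leq32\beta S\leq\frac{k\rho^2}{256}.
\]
Call $u$ \emph{good} if it is regular and $\P_u(\tau_u\leq t_1)\leq\frac14$. By \eqref{eq-mass} and Markov's inequality,
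\begin{equation}\label{eq-good}
\sum_{u\text{ good}}\nu_u\geq\Big(\frac4{81}-\frac1{100}-\frac1{64}\Big)k\rho^2\geq\frac{k\rho^2}{50}.
\end{equation}

\emph{Step 3: $G_u$ varies little between $z$ and $\beta$.}
If $u$ is good, then $\E_ue^{-z\tau_u}\leq\frac14+e^{-zt_1}\leq\frac12$. The strong Markov property at $\tau_u$ gives
\begin{align*}
G_u(z)&\leq\int_0^{1/\beta}\P_u(X_t=u)\,dt+\tfrac12G_u(z)\\
&\leq e\,G_u(\beta)+\tfrac12G_u(z).
\end{align*}
Thus $G_u(\beta)\geq G_u(z)/6$. Since $G_u(\beta/16)\leq G_u(z)$,
\begin{equation}\label{eq-incr}
\beta G_u(\beta)-\frac\beta{16}G_u\Big(\frac\beta{16}\Big)\geq\frac\beta{10}G_u(z).
\end{equation}
For all other states, the left side is nonnegative by Lemma~\ref{lem-green}(a).

\emph{Step 4: $G_u(z)$ is large.}
The matrix $(zI-T)R=(z-\rho)R+\rho I$ has norm at most $z$. Therefore $\lvert w(u)\rvert\leq z\rho\lvert f(u)(zI-T)^{-1}\rvert$, and Lemma~\ref{lem-green}(b) gives $G_u(z)\geq\nu_u/(z\rho^2)$. Summing \eqref{eq-incr} and using \eqref{eq-good},
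\[
\Phi(\beta)-\Phi(\beta/16)\geq\frac{\beta k}{500z}=\frac{\beta k}{32000\rho}\geq2^{-30}\frac{kr}\rho.\qedhere
\]
\end{proof}

\subsection{Summation over the diameters}

\begin{theorem}\label{thm-gen}
Every strict $m\times m$ generator satisfies $\calI(Q)\leq2^{34}m$.
\end{theorem}

\begin{proof}
For each $s$, choose $a$ maximizing $W_{a,s}(Q)$, and let $k_s$ be the number of eigenvalues in that cell. Then $W_{a,s}(Q)\leq2^{s-a+1}k_s$.

If $s-a\leq24$, this is at most $2^{25}k_s$. These terms sum to at most $2^{25}m$. If $s-a\geq25$, Lemma~\ref{lem-cell} with $\rho=2^a$ and $r=2^s$ gives
\[
W_{a,s}(Q)\leq2^{31}\big(\Phi(2^{s-15})-\Phi(2^{s-19})\big).
\]
By Lemma~\ref{lem-green}(a), $\Phi$ is nondecreasing with values in $[0,m]$. These increments therefore sum to at most $4m$. Altogether, $\calI(Q)\leq(2^{25}+2^{33})m$.
\end{proof}

Theorem~\ref{thm-main} follows: Lemma~\ref{lem-lift} provides a strict generator $Q$ of size $m(A)$ with $\calI(A)\leq\calI(Q)$.

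\section{Example: A Vibrating String}\label{sec-example}

Consider $n$ modes of a uniformly damped string, with eigenvalues $-\epsilon\pm\ii j$, $j\in[n]$, where $0<\epsilon\leq1$. Corollary~\ref{cor-main}(a) gives $m(A)\asymp n^2/\epsilon$ uniformly in $n$ and $\epsilon$. For fixed $n$, Theorem~\ref{thm-light} gives
\[
m(A)=(1+o(1))\,\frac{\pi n(n+1)}{2\epsilon}.
\]
The single-mode bound is only about $\pi n/\epsilon$. All the frequencies are multiples of the first one, yet this resonance saves nothing to first order.

Now let the decay rate grow like the square of the frequency. Put $\epsilon=\pi/N$, and restrict the strict generator
\[
\tfrac N{2\pi}(\Pi-I)+\epsilon^2(\one\one^\top/N-I)
\]
to its first $n$ pairs of Fourier modes. For fixed $n$ and $N\to\infty$, the eigenvalues are $-\epsilon(j^2+o(1))\pm\ii(j+o(1))$. By Lemma~\ref{lem-lift}, $\pi/\epsilon$ pieces suffice. The formula of Theorem~\ref{thm-light} would predict $(\pi/\epsilon)\sum_{j\leq n}1/j$, so condition \eqref{eq-res} cannot be dropped.

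Finally, replace the frequencies $j$ by nearby, pairwise incommensurate numbers $\omega_j$, with decay rates $\epsilon\omega_j^2$. Theorem~\ref{thm-light} now applies and gives $(\pi/\epsilon)(\sum_j1/\omega_j+o(1))$ pieces. With quadratic damping, the answer thus depends on the arithmetic of the frequencies, by a factor of about $\ln n$.

\section{Conclusions}

We have shown that the costs of the modes of a linear system add up to within a universal constant, unless the modes have comparable diameters and different moduli. This gives the order of the least number of pieces for nonquadratic power-law damping. For vanishing damping in fixed dimension, we obtained the leading constant under condition \eqref{eq-res}. For arbitrary spectra, our upper and lower bounds can still differ by a factor of order $\log d$.

The constant $c$ is far from optimal. We conjecture that any $k$ eigenvalues $-\sigma_j+\ii\omega_j$, $\omega_j>0$, of an $m\times m$ generator satisfy
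\[
\sum_j\sigma_j\omega_j\geq\tan(\pi/m)\Big(\sum_j\omega_j\Big)^2.
\]
Equality holds for the first $k<m/2$ harmonics of the directed cycle. We have not proved this inequality. It would determine $m(A)$ up to an additive $O(d)$ when all decay rates are equal.

\appendix

\subsection{Proof of Proposition~\ref{prop-upper}}\label{app-upper}

If $V_1,V_2$ satisfy (C1)--(C2) for $A_1,A_2$, then $\max\{V_1(x_1),V_2(x_2)\}$ does so for $A_1\oplus A_2$. Hence
\begin{equation}\label{eq-sub}
m(A_1\oplus A_2)\leq m(A_1)+m(A_2).
\end{equation}
A real scalar block needs $2\leq\frac\pi2+\frac12$ pieces.

For a nonreal pair, write the block as $\dot y=\lambda y$ on $\C$, with $\arg\lambda=\frac\pi2+\theta$ and $\sin\theta=\zeta(\lambda)$. Take $N=\lfloor\pi/\theta\rfloor+1\geq3$ and $V(y)=\max_{l\in[N]}\re(e^{2\pi\ii l/N}y)$. If piece $l$ is active at $y\neq0$, then $e^{2\pi\ii l/N}y$ has an argument $\psi$ with $\lvert\psi\rvert\leq\pi/N<\theta$. The derivative of that piece is $-\lvert\lambda y\rvert\sin(\theta+\psi)<0$. The pair thus needs at most $\pi/\zeta(\lambda)+1$ pieces, and its weight is $2/\zeta(\lambda)$.

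By \eqref{eq-sub}, the bound holds for direct sums of such blocks. Condition (C2) is a strict inequality on finitely many compact subsets of the unit sphere, so it survives small perturbations of the matrix. By rescaling its real Jordan form, $A$ is similar to matrices arbitrarily close to such a direct sum, and $m$ is invariant under similarity. The last inequality follows from $d\leq W(A)$.

\subsection{Proof of Corollary~\ref{cor-main}}\label{app-cor}

Put $M_s=\max_aW_{a,s}(A)$. In each part, we fix $s$, compare with $M_s$, sum over $s$ and apply Theorem~\ref{thm-main}.

(a) For two nonreal eigenvalues with the same $s$, the values of $\lvert\lambda\rvert^{2-\gamma}$ differ by a factor at most $2\kappa^2$. Real eigenvalues have $a=s$. So at most $L=3+\log_2(2\kappa^2)/\lvert2-\gamma\rvert$ cells with this $s$ are occupied, and $W(A)\leq L\,\calI(A)$. The upper bound is Proposition~\ref{prop-upper}.

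(b) In the cell $(a,s)$, we have $2^{2a-s-1}<\lvert\re\lambda\rvert<2^{2a-s+2}$. Let $a_1$ be the largest integer with $2^{2a_1-s}<2\epsilon$. An eigenvalue with this $s$ and with $\lvert\re\lambda\rvert\leq\epsilon$ has $a=a_1-l$ for some $l\geq0$, and
\[
\frac{\lvert\lambda\rvert}\epsilon=\frac{\lvert\re\lambda\rvert}{\epsilon\,\zeta(\lambda)}\leq\frac{\min\{1,8\cdot4^{-l}\}}{\zeta(\lambda)}.
\]
The sum over these eigenvalues is at most $3M_s$.

(c) Let $a_0$ be the least $a$ for which $(a,s)$ is occupied, so that $M_s\geq2^{s-a_0-1}$. Each eigenvalue with $a\geq a_0+\log_2d$ has weight at most $4M_s/d$. The others occupy at most $1+\log_2d$ cells. The total weight is therefore at most $(5+\log_2d)M_s$.

\subsection{Proof of Theorem~\ref{thm-opt}}\label{app-opt}

Weights within a cell differ by a factor at most $4$, so $A'\sim A$ implies $\calI(A')\geq\calI(A)/4$. This gives the lower bound.

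For the upper bound, fix $s$ with $M_s>0$, so that $M_s\geq1$. Let $N=\lceil6\pi M_s\rceil$ and $r=\frac32\,2^s$. Consider the $N\times N$ generator $\frac r2(\Pi-I)$. For $0<l<N/2$, its $l$th eigenvalue is nonreal, with diameter $r$ and modulus $r\sin(\pi l/N)$.

Suppose that $A$ has $n\geq1$ nonreal conjugate pairs in the cell $(a,s)$, and put $t=2^{a-s}\leq1$. Then $M_s\geq n/t$. The $l$th eigenvalue of the generator is interior to this cell whenever $\frac23t<\sin(\pi l/N)<t$. In $(0,N/2)$, this condition defines an open interval of length at least $Nt/(3\pi)\geq2n$. The interval contains at least $n$ integers, and we select $n$ of them. We do this for every $a$.

Now add $\delta(\one\one^\top/N-I)$ with $\delta>0$ small. The generator becomes strict, and the selected eigenvalues move by $-\delta$ and stay in their cells. Let $A'_s$ be its restriction to the real span of the selected Fourier modes and their conjugates. Lemma~\ref{lem-lift} gives $m(A'_s)\leq N$.

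At most $M_s$ real eigenvalues of $A$ have this value of $s$. We keep them as scalar blocks. The direct sum $A'$ of all the blocks satisfies $A'\sim A$. By \eqref{eq-sub}, $m(A')\leq(6\pi+3)\sum_sM_s\leq22\,\calI(A)$.

\subsection{Proof of Theorem~\ref{thm-light}}\label{app-light}

Put $g_j=\pi\omega_j/\sigma_j$ and $g=\sum_jg_j$. Proposition~\ref{prop-upper} gives $\limsup\epsilon\,m(A_\epsilon)\leq g$. Suppose that $\epsilon\,m(A_\epsilon)\to M<\infty$ along a sequence. We must show that $M\geq g$.

Let $Q$ be the generator of size $m(A_\epsilon)$ given by Lemma~\ref{lem-lift}. Construct $f$ and $T$ as in Section~\ref{sec-lower} from the $k$ listed eigenvalues with positive imaginary part. These objects depend on $\epsilon$. Let $\Omega=\operatorname{diag}(\omega_j)$.

\emph{Step 1: the chain follows the undamped flow.}
The positive semidefinite matrix $-(T+T^*)$ has trace $O(\epsilon)$, and $T$ is triangular. Thus $T\to\ii\Omega$. Fix $H>0$. We have
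\[
f(X_t)-f(X_0)e^{tT}=(Y_t-Y_0)e^{-(H-t)T}.
\]
Doob's $L^2$ inequality and \eqref{eq-noise} then give
\begin{equation}\label{eq-follow}
\E\sup_{t\leq H}\big\lvert f(X_t)-f(X_0)e^{\ii t\Omega}\big\rvert^2\to0.
\end{equation}
Let $Z_j$ be the sum of the squared moduli of the jumps of the coordinate $f_j(X_t)$ during $[0,H]$. Applying \eqref{eq-dir} to column $j$ of $F$,
\begin{equation}\label{eq-qv}
\E Z_j/\epsilon=-2H\re(T_{jj})/\epsilon\to2H\sigma_j.
\end{equation}

\emph{Step 2: two limit measures.}
Let $\mathbb S$ be the unit sphere of row vectors in $\C^k$. For each state with $f(u)\neq0$, place at $f(u)/\lvert f(u)\rvert$ a mass $p_u\lvert f(u)\rvert^2$. This defines a measure $\mu_\epsilon$ of total mass $k$. Placing a mass $\epsilon$ instead defines a measure $\eta_\epsilon$. Along a subsequence, they converge weakly to measures $\mu$ and $\eta$ with
\begin{equation}\label{eq-iso}
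\int y^*y\,d\mu(y)=I,\qquad\eta(\mathbb S)\leq M.
\end{equation}

The measure $\mu$ is invariant under the flow $y\mapsto ye^{\ii t\Omega}$. Indeed, if $\psi$ is Lipschitz on $\mathbb S$, then $\Psi(y)=\lvert y\rvert^2\psi(y/\lvert y\rvert)$, with $\Psi(0)=0$, satisfies
\[
\lvert\Psi(y)-\Psi(y')\rvert\leq K(\lvert y\rvert+\lvert y'\rvert)\lvert y-y'\rvert
\]
for some $K$. Stationarity, \eqref{eq-follow} and the Cauchy--Schwarz inequality give $\int\psi(ye^{\ii t\Omega})\,d\mu=\int\psi\,d\mu$. Every orbit is infinite, so $\mu$ has no atoms.

Let $O_y$ be the orbit of $y$, and let $P_y\in(0,\infty]$ be its least period.

\emph{Step 3: few states produce much noise.}
We claim that
\begin{equation}\label{eq-orbit}
2\sigma_j\geq\omega_j^2\int\frac{\lvert y_j\rvert^2P_y}{\eta(O_y)}\,d\mu(y).
\end{equation}
Here and below, an integrand is $0$ where $y_j=0$, and a positive number divided by $0$ is $\infty$.

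Split $[0,H]$ into $N$ closed intervals of equal length. Let $\Gamma_l(y)$ be the arc traced by $ye^{\ii t\Omega}$ during interval $l$. Fix $0<\delta<1$, and let $\mathcal G$ be the event that $f(X_0)\neq0$ and
\[
\sup_{t\leq H}\lvert f(X_t)-f(X_0)e^{\ii t\Omega}\rvert\leq\delta\lvert f(X_0)\rvert.
\]
By \eqref{eq-follow}, $\E[\lvert f(X_0)\rvert^2;\mathcal G^c]\to0$.

On $\mathcal G$, put $y=f(X_0)/\lvert f(X_0)\rvert$. The values of $f_j(X_t)$ at the two ends of each interval differ by at least $\lvert f(X_0)\rvert\Delta_\delta(y)$, where
\[
\Delta_\delta(y)=\max\big\{0,\ \lvert y_j\rvert\,\lvert e^{\ii\omega_jH/N}-1\rvert-2\delta\big\}.
\]
Suppose that the chain visits $n_l$ distinct states during interval $l$. After erasing its loops, fewer than $n_l$ of its jumps remain, and they join the same endpoints. Two applications of Cauchy--Schwarz give
\[
Z_j\geq\sum_l\frac{\lvert f(X_0)\rvert^2\Delta_\delta(y)^2}{n_l}\geq\frac{\lvert f(X_0)\rvert^2\Delta_\delta(y)^2N^2}{\sum_ln_l}.
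\]

For each state $u$ visited during interval $l$, the point $f(u)/\lvert f(u)\rvert$ is within $2\delta$ of $\Gamma_l(y)$. Choose a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Then $\epsilon\sum_ln_l\leq J_{\epsilon,\delta}(y)$, where
\[
J_{\epsilon,\delta}(y)=\sum_l\int\chi\big(\operatorname{dist}(y',\Gamma_l(y))/\delta\big)\,d\eta_\epsilon(y').
\]
The integrands are jointly continuous on $\mathbb S\times\mathbb S$. Hence $J_{\epsilon,\delta}$ converges uniformly to the continuous function $J_\delta$ defined in the same way from $\eta$. Add $\delta$ to the denominator to keep the quotient bounded, take expectations and use \eqref{eq-qv}. We obtain
\[
2H\sigma_j\geq\int\frac{N^2\Delta_\delta(y)^2}{\delta+J_\delta(y)}\,d\mu(y).
\]

As $\delta\to0$, $J_\delta(y)\to\sum_l\eta(\Gamma_l(y))$. The measure $\eta$ has countably many atoms and $\mu$ has none. So for $\mu$-almost every $y$, no endpoint of these arcs is an atom of $\eta$. For such $y$, the sum is at most $\lceil H/P_y\rceil\eta(O_y)$, where we set $\lceil H/\infty\rceil=1$. Applying Fatou's lemma and then letting $N\to\infty$,
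\[
2\sigma_j\geq\omega_j^2\int\frac{\lvert y_j\rvert^2H}{\lceil H/P_y\rceil\,\eta(O_y)}\,d\mu(y).
\]
Letting $H\to\infty$ and applying Fatou's lemma again proves \eqref{eq-orbit}.

\emph{Step 4: counting harmonics.}
Every $y\in\mathbb S$ has a nonzero coordinate. By \eqref{eq-orbit}, $\mu$ is therefore carried by the periodic orbits $O$ with $\eta(O)>0$. There are countably many of these. For such an orbit, of period $P_O$, and any $y\in O$, put
\[
b_{jO}=\mu(O)\lvert y_j\rvert^2,\qquad\ell_{jO}=\frac{\omega_jP_O}{2\pi}.
\]
If $b_{jO}>0$, then $\ell_{jO}$ is a positive integer. From \eqref{eq-iso} and \eqref{eq-orbit},
\begin{equation}\label{eq-assign}
\sum_Ob_{jO}=1,\qquad\frac1{g_j}\geq\sum_O\frac{b_{jO}\ell_{jO}}{\eta(O)}.
\end{equation}
Moreover, for each $O$ and each $\ell$,
\begin{equation}\label{eq-cap}
\sum_{j:\ \ell_{jO}=\ell}b_{jO}\leq1.
\end{equation}
To see this, note that these coordinates share one frequency, so the corresponding block of $y^*y$ is constant on $O$. After multiplication by $\mu(O)$, the block has rank at most one and is $\preceq I$ by \eqref{eq-iso}. Its trace is thus at most $1$.

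Fix $O$, drop it from the notation, and consider the indices with $b_j>0$. Their frequencies are commensurate. Write $g_j=\ell_jh_j$, where $h_j=2\pi^2/(P_O\sigma_j)$. If $\ell_i<\ell_j$, then $h_ih_j\leq h_j^2$ by \eqref{eq-res}. If $\ell_i=\ell_j$, we use $h_ih_j\leq(h_i^2+h_j^2)/2$. With \eqref{eq-cap},
\begin{align*}
\Big(\sum_jb_jg_j\Big)^2&\leq\sum_jb_j\ell_jh_j^2\Big(\ell_j+2\sum_{\ell=1}^{\ell_j-1}\ell\Big)\\
&=\sum_jb_j\ell_j^3h_j^2=\sum_jb_j\ell_jg_j^2.
\end{align*}
Finally, multiply the inequality in \eqref{eq-assign} by $g_j^2$ and sum over $j$. The last display and Cauchy--Schwarz give
\[
g\geq\sum_O\frac{\big(\sum_jb_{jO}g_j\big)^2}{\eta(O)}\geq\frac{g^2}{\sum_O\eta(O)}\geq\frac{g^2}M.
\]
Hence $M\geq g$.

\end{document}
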